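# How Tight Can CALCS Be Made? A Sharp Lower Bound for Monotone Surrogates of Expected Longest Common Subsequence

Claude

*Autonomous unpublished manuscript*

## Abstract

CALCS (Yavuz et al., 2018) relaxes the dynamic program for longest common subsequence (LCS), and was proposed as a sampling-free alternative to policy-gradient training. It is natural to hope that a better recurrence, or a richer state in each cell, would track the policy-gradient objective, the expected LCS. In this paper, we rule this out for all *monotone surrogates*. These fill a table column by column with one fixed order-preserving rule, under which extra reference tokens or decoding steps never lower a state. States may come from any partially ordered set. We construct one pair of inputs of length at most $n$ whose expected LCS values differ by a factor $(1-o(1))\ln n/\ln\ln n$, although no monotone surrogate scores the better input higher. The bound is sharp, including its constant. For independently drawn tokens and references with at most $\sigma$ distinct tokens, a quadratic-time monotone surrogate is accurate within a factor $(1+o(1))\ln\sigma/\ln\ln\sigma$ at every length.

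## 1 Introduction

Text generators are evaluated with discrete sequence-level metrics such as ROUGE-L, a normalized LCS (Lin and Och, 2004). Policy-gradient methods optimize the expectation of such a metric by sampling, at the price of high variance (Ranzato et al., 2016). Yavuz et al. (2018) avoid sampling by putting the decoder's probabilities directly into the LCS recurrence.

Their surrogate, CALCS, converges to the LCS of the greedy output as the softmax temperature $\alpha$ tends to zero. However, both of their experiments use $\alpha=1$. At that temperature, the natural benchmark for a replacement of policy gradient is the expected reward, and CALCS can be far from it. Many repairs suggest themselves: smoothing the maximum, running several tables at once, or storing a whole distribution in each cell.

In this paper, we determine how much such repairs can achieve as long as they keep the monotonicity of CALCS. Write
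$$\Lambda(x)=\frac{\ln x}{\ln\ln x}.$$
Our main result is that every monotone surrogate loses a factor $(1-o(1))\Lambda(n)$ on inputs of length at most $n$ (Theorem 1). It assumes nothing about continuity, running time, or the dimension of the states, and the same two inputs defeat the whole class. The better input attempts many different phrases of the reference. The worse input attempts one phrase and then stutters.

We also prove a bound of the same order for continuous scalar three-neighbour rules that need not preserve order, under two mild consistency conditions (Theorem 2). Finally, we show that Theorem 1 is sharp (Theorem 3). The lower bounds use decoders that ignore their own history, so they apply to autoregressive decoders as well. The upper bound needs independent tokens.

## 2 Limits of Continuously Approximating Longest Common Subsequence

An *instance* consists of a reference $\mathbf y=(y_1,\dots,y_m)$ and distributions $p_1,\dots,p_k$ over the vocabulary. Its *size* is $\max(m,k)$. Draw $Z_j\sim p_j$ independently. The *reward* of the instance is
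$$R=\mathbb E\,\mathrm{LCS}(\mathbf y,\mathbf Z).$$
A *surrogate* is a real-valued function $S$ of instances. Its *distortion* on a set of instances is the least $D$ for which some $\kappa>0$ satisfies $\kappa R\le S\le \kappa DR$ on the whole set.

Our lower bounds use only references with distinct tokens. We identify such an instance with the matrix $P_{i,j}=p_j(y_i)$. Its columns sum to at most 1, and the remaining probability goes to one filler token outside $\mathbf y$. A sample marks at most one cell in each column. Its LCS is the length of the longest *chain* of marked cells, where a chain increases strictly in both coordinates.

### 2.1 Monotone Surrogates

CALCS is the entry $s_{m,k}$ of the table with zero boundary and
$$s_{i,j}=p_j(y_i)\,(s_{i-1,j-1}+1)+(1-p_j(y_i))\max(s_{i-1,j},s_{i,j-1}).\tag{1}$$
We allow arbitrary states, and we let a cell read the entire previous column down to its own row.

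Let $(Q,\le)$ be a partially ordered set with a distinguished element $\bot$. A nonempty list $((u_1,x_1),\dots,(u_i,x_i))$ is *admissible* if $\bot\le u_1\le\dots\le u_i$ in $Q$, all $x_l\ge0$, and $\sum_l x_l\le1$.

**Definition 1.** *Let $\Psi$ map admissible lists to $Q$, and suppose that, among admissible lists:*

- *(M1) raising states $u_l$ never lowers $\Psi$;*
- *(M2) inserting a pair anywhere in the list never lowers $\Psi$;*
- *(M3) $\Psi$ is at least the last state $u_i$ of the list.*

*Here "never lowers" means that the new value is $\ge$ the old one in $Q$. The table of a matrix $P$ is given by $s_{i,0}=\bot$ and*
$$s_{i,j}=\Psi\big((s_{1,j-1},P_{1,j}),\dots,(s_{i,j-1},P_{i,j})\big).$$
*A surrogate is* monotone *if, for some such $\Psi$ and some nondecreasing $h:Q\to\mathbb R$, it equals $h(s_{m,k})$ on every matrix.*

Condition (M1) is the usual principle of dynamic programming: better subproblems give a better problem. By (M2), (M3) and induction on $j$, every list that arises is admissible and
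$$s_{i,j}\le s_{i+1,j},\qquad s_{i,j}\le s_{i,j+1}.\tag{2}$$
The rule $\Psi$ is the same at every decoding step. Nothing is required on references with repeated tokens.

**Lemma 1.** *[Three-neighbour rules] Let $\Phi:Q^3\times[0,1]\to Q$ be nondecreasing in its first three arguments, with $\Phi(c,u,w,x)\ge u$ and $\Phi(c,u,w,x)\ge w$. Then the table with boundary $\bot$ and*
$$s_{i,j}=\Phi(s_{i-1,j-1},\,s_{i-1,j},\,s_{i,j-1},\,P_{i,j})\tag{3}$$
*has the form required by Definition 1. In particular, CALCS is monotone.*

*Proof.* See Appendix A. □

The lemma also covers the log-sum-exp rule $\Phi=\gamma\ln(e^{(c+x)/\gamma}+e^{u/\gamma}+e^{w/\gamma})$ for $\gamma>0$. Moreover, any nondecreasing function of any number of monotone surrogates is monotone, as one sees by taking the product order.

We call a surrogate *blank-invariant* if inserting a zero row or a zero column never changes its value. CALCS has this property, because such a row or column copies the preceding one in Eq. 1. We assume blank-invariance only where we say so.

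### 2.2 On the Best Possible Tightness

We first give a way to compare the tables of two matrices without knowing $\Psi$. We then construct the pair and compute its rewards.

#### 2.2.1 Comparing Two Tables

Let $P,P'$ have tables $s,s'$ under the same rule. A *row map* is a strictly increasing map $\phi$ from an initial segment of the rows of $P$ to the rows of $P'$. We call $(j,j',\phi)$ *valid* if
$$s_{i,j}\le s'_{\phi(i),j'}\quad\text{for every } i \text{ in the domain of }\phi .$$

**Lemma 2.** *[Simulation] Let $(j,j',\phi)$ be valid.*

*(a) The triple stays valid if we increase $j'$, shorten the domain of $\phi$, or replace $\phi$ by a pointwise larger row map.*

*(b) If $P_{i,j+1}=P'_{\phi(i),j'+1}$ for every $i$ in the domain, then $(j+1,j'+1,\phi)$ is valid.*

*Proof.* Part (a) follows from Eq. 2. For (b), start from the list that defines $s_{i,j+1}$. Replace each state $s_{l,j}$ by $s'_{\phi(l),j'}$. By (M1), this does not lower $\Psi$. The result is a sublist of the list that defines $s'_{\phi(i),j'+1}$. Inserting the missing pairs one at a time does not lower $\Psi$ either, by (M2). □

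#### 2.2.2 Constructing the Pair

Fix integers $r\ge2$ and $N\ge1$ and a probability $q$. Put $M=Nr$, $q_1=\dots=q_{r-1}=q$ and $q_r=1$. For $b\in\{0,\dots,N-1\}$, write $\bar b=N-1-b$. All entries not listed below are zero.

The matrix $X$ is $M\times M$, with
$$X_{\bar br+t,\;br+t}=q_t\qquad(0\le b<N,\ 1\le t\le r).$$
We call rows $\bar br+1,\dots,\bar br+r$ *phrase $b$*. The decoder attempts the phrases of the reference from last to first, with the words of each phrase in the correct order. This is a version of the disjoint-groups example of Babaioff et al. (2007), laid out in the LCS grid.

The matrix $Y$ is $3M\times2M$, with
$$\begin{aligned}
Y_{M-r+t,\;M-r+t}&=q &&(1\le t<r),\\
Y_{M+2\bar br+r,\;M+br+t}&=q_t &&(0\le b<N,\ 1\le t\le r).
\end{aligned}$$
The first line is one attempt at an incomplete phrase. The second line uses the same probabilities as $X$, but repeats a single word wherever $X$ attempts a phrase.

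Let $X_T$ and $Y_T$ be the block-diagonal matrices with $T$ copies of $X$ and of $Y$, respectively.

**Lemma 3.** *Every monotone surrogate satisfies $S(X_T)\le S(Y_T)$, for all $r,N,q,T$.*

The idea is that the single attempt in $Y$ yields a state that dominates every unfinished phrase of $X$. We may therefore realign the rows of the current phrase before every step, and reuse that one state for all $N$ phrases.

*Proof.* Let $s,s'$ be the tables of $X_T,Y_T$. We show by induction on $\tau=0,\dots,T$ that there is a valid triple $(\tau M,2\tau M,\phi)$ such that:

- $\phi$ is defined on all rows, and sends each copy of $X$ into the corresponding copy of $Y$;
- in each copy after the $\tau$-th, $\phi$ sends the $i$-th row to the $i$-th row.

**Base Case.** For $\tau=0$, all states concerned equal $\bot$.

**Inductive Step.** Number rows and columns relative to copy $\tau+1$ in each matrix, so that the given triple is $(0,0,\phi)$. We never change the images of rows in other copies. In the columns of the current copy, those rows and their images contain only zeros, so they always meet the hypothesis of Lemma 2(b). Put
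$$\beta=s'_{M,M}.$$

STEP 1: *Unfinished phrases are dominated by $\beta$.* We claim that, for every $b$,
$$s_{i,j}\le\beta\qquad\text{for } 1\le i\le M-br,\quad 0\le j\le br+r-1.\tag{4}$$
Note that $M-br$ is the last row of phrase $b$. Cut the domain of $\phi$ after this row, send each row $i\ge1$ to $i+br$, and increase $j'$ to $\bar br$. The triple remains valid by Lemma 2(a).

Now compare column $j$ of $X$ with column $\bar br+j$ of $Y$.

- If $1\le j\le br$, the column of $X$ vanishes on the domain. The column of $Y$ has index at most $M-r$, so it vanishes too.
- If $j=br+t$ with $1\le t<r$, the column of $X$ has the single entry $q$, in row $\bar br+t$. The image of that row is $M-r+t$, where the column of $Y$ has its single entry $q$.

Applying Lemma 2(b) to these columns in turn gives
$$s_{M-br,\;br+r-1}\le s'_{M,M-1}\le\beta .$$
Together with Eq. 2, this proves Eq. 4.

STEP 2: *Stuttering simulates the phrases.* For $\mathbf t=(t_0,\dots,t_{N-1})\in\{1,\dots,r\}^N$, let $\phi_{\mathbf t}$ agree with $\phi$ on the other copies, and set
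$$\phi_{\mathbf t}(\bar br+l)=M+2\bar br+r+l-t_b\qquad(1\le l\le r).$$
The image of phrase $b$ lies strictly between $M+2\bar br$ and $M+2(\bar b+1)r$. Hence $\phi_{\mathbf t}$ is a row map for every $\mathbf t$, and its images in this copy lie strictly between $M$ and $3M$.

Return to the triple $(0,0,\phi)$. By Lemma 2(a), $(0,M,\phi_{\mathbf t})$ is valid for $\mathbf t=(1,\dots,1)$. Suppose that $(j-1,M+j-1,\phi_{\mathbf t})$ is valid for some $\mathbf t$, where $j=br+t$ with $1\le t\le r$.

Reset $t_b$ to $t$. This changes only the images of phrase $b$. For each row $i$ of that phrase, Eqs. 4 and 2 give
$$s_{i,j-1}\le\beta=s'_{M,M}\le s'_{\phi_{\mathbf t}(i),\,M+j-1},$$
so the triple is still valid.

The single entry $q_t$ of column $j$ of $X$ lies in row $\bar br+t$. That row is now sent to $M+2\bar br+r$, which holds the single entry $q_t$ of column $M+j$ of $Y$. By Lemma 2(b), $(j,M+j,\phi_{\mathbf t})$ is valid. Reaching $j=M$ completes the inductive step.

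At $\tau=T$, validity and Eq. 2 give $s_{TM,TM}\le s'_{3TM,2TM}$ in the original numbering. Applying $h$ proves the lemma. □

#### 2.2.3 Bounding the Approximation Error from Below

Longest chains add over the $T$ copies. Within a copy of $X$, a chain lies in one phrase, because later phrases occupy earlier rows. Within a copy of $Y$, a longest chain takes all marked cells of the first attempt and exactly one cell of the stuttering part. Hence, for independent $B_b\sim\mathrm{Binomial}(r-1,q)$,
$$R(X_T)=T\big(1+\mathbb E\max_b B_b\big),\qquad R(Y_T)=T\big(1+(r-1)q\big).\tag{5}$$

**Theorem 1.** *Let $n,T$ be positive integers such that $\nu=n/T$ exceeds a suitable absolute constant. There are matrices $X^*,Y^*$ of size at most $n$ with*
$$R(X^*)\ge T\,(\Lambda(\nu)-3),\qquad T\le R(Y^*)\le T\Big(1+\frac1{\ln\ln\nu}\Big),$$
*such that $S(X^*)\le S(Y^*)$ for every monotone surrogate $S$. In particular, every monotone surrogate has distortion at least $(1-o(1))\Lambda(n)$ on instances of size at most $n$.*

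*Proof.* Take $X^*=X_T$ and $Y^*=Y_T$ with
$$q=\frac1{\ln\nu},\qquad r=\lfloor\Lambda(\nu)\rfloor-1,\qquad N=\Big\lfloor\frac{\nu}{3r}\Big\rfloor .$$
Both sizes are at most $3TNr\le n$. Since $(r-1)q\le1/\ln\ln\nu$, Eq. 5 gives the bounds on $R(Y^*)$.

From $q^{\Lambda(\nu)}=1/\nu$ we get $q^{r-1}\ge(\ln\nu)^2/\nu$. For large $\nu$ we also have $N\ge\nu/\ln\nu$. Thus some $B_b$ equals $r-1$ with probability at least $1-e^{-Nq^{r-1}}\ge1-1/\nu$, and
$$R(X^*)\ge Tr(1-1/\nu)\ge T(r-1)\ge T(\Lambda(\nu)-3).$$
Lemma 3 compares the scores. Finally, distortion $D$ forces $\kappa R(X^*)\le S(X^*)\le S(Y^*)\le\kappa DR(Y^*)$. Taking $T=1$ gives the last assertion. □

The obstruction is not confined to small rewards. Holding $\nu$ fixed and letting $T$ grow makes both rewards, and their difference, proportional to $n$.

Applying the peaked softmax of Yavuz et al. (2018) before scoring does not separate the pair either. It only replaces $q$ by another probability, and Lemma 3 holds for every $q$.

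### 2.3 Rules That Do Not Preserve Order

Some natural rules violate (M1). One is the mean-field rule
$$\Phi(c,u,w,x)=c+1-(1-x)(1+c-u)(1+c-w),$$
which treats neighbouring increments of the LCS table as independent, in the spirit of Boutet de Monvel (1999). The next result covers it.

**Theorem 2.** *Let $\Phi:\mathbb R^3\times[0,1]\to\mathbb R$ be continuous in its last argument. Suppose that $\Phi(c,c,c,x)\ge c$, and that $\Phi(c,c,u,0)=\Phi(c,u,c,0)=u$ whenever $u\ge c$. Then the surrogate $s_{m,k}$ given by Eq. 3 with zero boundary has distortion at least $(\frac13-o(1))\Lambda(n)$ on matrices of size at most $n$.*

*Proof.* See Appendix B. □

## 3 An Optimal Monotone Surrogate

In this section, we show that Theorem 1 is sharp. References may now contain repeated tokens.

CALCS itself is far from optimal on such references. If $\mathbf y$ repeats one token $n$ times and a single step emits it with probability $1/n$, then $R=1/n$ while $\mathrm{CALCS}=1-(1-1/n)^n$. Since CALCS is exact on one-hot inputs, its distortion is at least $(1-1/e)n$.

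### 3.1 The Online Recurrence

Let $V_i=\{y_1,\dots,y_i\}$. For $v\in V_i$, let $\ell_i(v)$ be the last position of $v$ in $\mathbf y_{[:i]}$. Set $a_{0,j}=a_{i,0}=0$ and
$$a_{i,j}=a_{i,j-1}+\sum_{v\in V_i}p_j(v)\,\big(1+a_{\ell_i(v)-1,\,j-1}-a_{i,j-1}\big)_+ ,\tag{6}$$
and define $A=a_{m,k}$.

The recurrence is of a classical kind. It averages the maximum at each node, as in Fulkerson (1962). It is also the Bellman equation for selecting a common subsequence online while reading $\mathbf Z$ backwards (compare Samuels and Steele, 1981).

**Lemma 4.** *The surrogate $A$ is monotone and blank-invariant. On every instance, its table is nondecreasing in both indices, it is computable in $O(mk)$ arithmetic operations, and $A\le R$, with equality when all $p_j$ are one-hot.*

*Proof.* See Appendix C. □

Like CALCS, $A$ is continuous and piecewise polynomial in the probabilities.

### 3.2 Bounding the Approximation Error from Above

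We follow the strategy of Zhang (2026), who bounds an exponential moment of an offline optimum by an exponential of the online value. To remove the dependence on length, we apply it to a count of *distinct* common subsequences.

**Lemma 5.** *Suppose that $\mathbf y$ has at most $\sigma$ distinct tokens, and let $\lambda>0$. Then*
$$R\ln K\le\lambda A+\theta k$$
*for each of the following choices:*

1. $K=\lambda$ *and* $\theta=\lambda e^{-\lambda}$;
2. $K=\big(\frac1\lambda+\frac{\sigma}{e^\lambda-1}\big)^{-1}$ *and* $\theta=0$.

*Proof.* Let $W_{i,j}=\mathbb E\sum_w K^{|w|}$, where $w$ ranges over the distinct words, including the empty word, that are subsequences of both $\mathbf y_{[:i]}$ and $\mathbf Z_{[:j]}$. By Jensen's inequality, $K^R\le\mathbb E K^{\mathrm{LCS}}\le W_{m,k}$. It therefore suffices to prove
$$W_{i,j}\le e^{f_{i,j}},\qquad\text{where } f_{i,j}=\lambda a_{i,j}+\theta j .$$
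We use induction on $j$. Both sides equal 1 at $j=0$.

For $v\in V_i$, let $\pi_{v,t}\le p_t(v)$ be the probability that the last occurrence of $v$ in $\mathbf Z_{[:j]}$ is at step $t$. On this event, $wv$ is a common subsequence exactly when $w$ is common to $\mathbf y_{[:\ell_i(v)-1]}$ and $\mathbf Z_{[:t-1]}$. The event is independent of $\mathbf Z_{[:t-1]}$, so
$$W_{i,j}=1+K\sum_{t=1}^j\sum_{v\in V_i}\pi_{v,t}\,W_{\ell_i(v)-1,\,t-1}.$$

For $d\ge0$ we have $e^{-\lambda d}\le(1-d)_++e^{-\lambda}$, by convexity on $[0,1]$ and trivially beyond. Apply this with $d=a_{i,t-1}-a_{\ell_i(v)-1,t-1}$. The induction hypothesis and Eq. 6 then give
$$W_{i,j}-1\le K\sum_{t=1}^j e^{f_{i,t-1}}\Big(a_{i,t}-a_{i,t-1}+e^{-\lambda}\sum_{v\in V_i}\pi_{v,t}\Big).\tag{7}$$
Convexity of the exponential also gives
$$\sum_{t=1}^j e^{f_{i,t-1}}(f_{i,t}-f_{i,t-1})\le e^{f_{i,j}}-1.\tag{8}$$

CASE 1. Since $\sum_v\pi_{v,t}\le1$, the right side of Eq. 7 is at most the left side of Eq. 8. This completes the induction.

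CASE 2. Write $a=a_{i,j}$. For $v\in V_i$, Eq. 6 gives $1-a_{i,t}\le(1-p_t(v))(1-a_{i,t-1})$. Hence
$$\sum_{t=1}^j\pi_{v,t}=1-\prod_{t=1}^j(1-p_t(v))\le\min(1,a)\le\frac{1-e^{-\lambda a}}{1-e^{-\lambda}},$$
where the last step uses concavity of $1-e^{-\lambda a}$. Bound the first part of Eq. 7 by Eq. 8, and use $f_{i,t-1}\le\lambda a$ in the second part. We obtain
$$W_{i,j}-1\le K\Big(\frac1\lambda+\frac\sigma{e^\lambda-1}\Big)(e^{\lambda a}-1)=e^{f_{i,j}}-1.\qquad\square$$

**Theorem 3.** *For independently drawn tokens, the following hold.*

*(a) If the reference has at most $\sigma$ distinct tokens, where $\sigma\ge8$, then for all $m$ and $k$,*
$$A\le R\le\frac{\ln(1+\sigma\ln\sigma)}{\ln(\frac12\ln\sigma)}\,A .$$
*The factor is $(1+o(1))\Lambda(\sigma)$ as $\sigma\to\infty$.*

*(b) Let $I,I'$ be instances of size at most $n$, and let $T>0$. If $A(I)\le A(I')$ and $R(I')\le T$, then $R(I)\le(1+o(1))\,T\Lambda(n/T)$ as $n/T\to\infty$.*

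*Proof.* For (a), use the second choice in Lemma 5 with $\lambda=\ln(1+\sigma\ln\sigma)\ge\ln\sigma$. Then $K\ge\frac12\ln\sigma>1$.

For (b), put $\nu=n/T$ and use the first choice with $\lambda=\ln(\nu\ln\nu)$. Lemma 4 gives $A(I)\le T$, so $R(I)\le\frac{\lambda}{\ln\lambda}\,T\,(1+1/\ln\nu)$. □

Part (b) matches Theorem 1 at every reward level $T$ with $n/T\to\infty$. Part (a) and Theorem 1, both applied with $\min(n,\sigma)$, determine the best distortion.

**Corollary 1.** *On instances of size at most $n$ with at most $\sigma$ distinct reference tokens, the best distortion of a monotone surrogate is*
$$(1+o(1))\,\Lambda(\min(n,\sigma))\qquad\text{as }\min(n,\sigma)\to\infty .$$

## 4 A Small Example

The function $\Lambda$ grows slowly, but the obstruction already appears with five tokens. Take $r=N=2$ and $q=\frac12$. Up to zero rows and columns, $X$ and $Y$ are the two decoders in Table 1.

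| Decoder | Output | Expected LCS | Expected ROUGE-L | CALCS |
|---|---|---|---|---|
| $X$ | –, d?, e, b?, c | 1.75 | 35 | 1.5 |
| $Y$ | a?, e?, e, c?, c | 1.50 | 30 | 1.5 |

Table 1: Exact values for the reference (a, b, c, d, e). A dash is the filler. A token marked "?" is emitted with probability 1/2 and is otherwise replaced by the filler. For two sequences of length $n$, ROUGE-L is $100\cdot\mathrm{LCS}/n$.

**Corollary 2.** *For every multiple $n$ of 5, there are two decoders with $n$ steps and a common reference of $n$ distinct tokens whose expected ROUGE-L scores are 35 and 30, such that no blank-invariant monotone surrogate scores the first higher. Every nondecreasing calibration of such a surrogate therefore errs by at least 2.5 points on one of them, even if the calibration depends on $n$ and on the reference.*

*Proof.* Take $T=n/5$. Each of $X_T$ and $Y_T$ has at most $n$ nonzero rows and at most $n$ nonzero columns. Delete or insert zero rows and columns to make both matrices $n\times n$. This changes neither scores nor rewards. Eq. 5 gives the rewards $0.35n$ and $0.30n$, and Lemma 3 compares the scores. □

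In the same way, for blank-invariant surrogates the pair in Theorem 1 can be given a common reference and a common length.

## 5 Related Work

**Differentiable Sequence Metrics.** Besides CALCS, relaxations have been proposed for dynamic time warping (Cuturi and Blondel, 2017), edit distance (Ofitserov et al., 2019), and general dynamic programs (Mensch and Blondel, 2018). These works design and analyze particular relaxations. Expected edit distance has been studied for uncertain strings (Jestes et al., 2010), and Calvo-Zaragoza et al. (2016) give a randomized approximation scheme for probabilistic automata. We know of no earlier lower bound for approximating expected LCS that holds for a general class of recurrences.

**Models of Dynamic Programming.** The use of monotonicity to formalize dynamic programming goes back at least to Karp and Held (1967). Jukna and Seiwert (2020) prove size lower bounds for tropical circuits that approximate optimization problems. Their model restricts the operations and leaves the wiring free. Ours fixes the wiring and allows arbitrary order-preserving operations. Lemma 2 is a simulation argument in the sense of Milner (1971).

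**Prophet Inequalities.** The closest earlier work compares online with offline selection under downward-closed constraints. For $n$ items with binary values, the example of Babaioff et al. (2007) gives a gap of $\Omega(\log n/\log\log n)$. Rubinstein (2016) proved an $O(\log n)$ upper bound, and Zhang (2026) improved it to $O(\log n/\log\log n)$. Zhang and Zhang (2026) give a tight bound in terms of the number of maximal feasible sets.

That example limits the value of an online policy. A surrogate need not be the value of any policy, and it may overestimate the reward. The matrix $Y$ and Lemma 3, which extend the obstruction to every monotone surrogate, are the main new ingredients here. Theorem 3 adapts Zhang's method, and its part (a) depends only on the alphabet, however many steps or feasible sets there are.

## 6 Conclusion and Future Work

We showed that the best distortion for expected LCS among monotone surrogates is $(1+o(1))\ln n/\ln\ln n$. One real number per cell attains it, and richer states do not improve even the leading constant.

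This is a worst-case limit on a class of recurrences. It does not show that the reward is hard to estimate, since sampling does so, and it does not contradict the empirical gains of CALCS. Rules that vary with the decoding step, recurrences over substrings, and vector-valued rules that do not preserve order are outside our lower bounds. We have not tested Eq. 6 as a training objective, and we do not know the best constant in Theorem 2.

## A Proof of Lemma 1

Given an admissible list, put $u_0=g_0=\bot$ and $g_l=\Phi(u_{l-1},g_{l-1},u_l,x_l)$. Define $\Psi=g_i$. This reproduces Eq. 3. Condition (M1) follows by induction on $l$. The assumed lower bounds on $\Phi$ give (M3) and show that $g_l$ is nondecreasing in $l$.

For (M2), use primes for the longer list. Let $\phi(l)$ be the new position of the $l$-th old pair, with $\phi(0)=0$. Both $u'$ and $g'$ are nondecreasing, and $\phi(l)-1\ge\phi(l-1)$. By induction on $l$,
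$$g'_{\phi(l)}=\Phi\big(u'_{\phi(l)-1},\,g'_{\phi(l)-1},\,u_l,\,x_l\big)\ge\Phi(u_{l-1},g_{l-1},u_l,x_l)=g_l .$$
The last value of $g'$ is therefore at least $g_i$.

For CALCS, take $Q=\mathbb R$, $\bot=0$ and
$$\Phi(c,u,w,x)=x\max(c+1,u,w)+(1-x)\max(u,w).$$
This rule satisfies the hypotheses. Lemma 1 of Yavuz et al. (2018) states that the table of Eq. 1 increases by an amount in $[0,1]$ when either index increases by one. Hence $u,w\le c+1$ at every cell of that table, and the two rules produce the same table. □

## B Proof of Theorem 2

Let $n$ be large and let $D$ be the distortion. We may assume $D\le\ln n$. Rescaling the states preserves the hypotheses, so we may also assume $R\le S\le DR$. Every top-left submatrix is itself an instance, so these inequalities apply to every table entry. Put
$$r=\lfloor\Lambda(n)/3\rfloor-1,\qquad q=\frac1{2rD^2},\qquad N=\Big\lfloor\frac n{r+1}\Big\rfloor .$$
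We build two $(r+1)\times(r+1)$ matrices whose tables agree on the last row and the last column.

**A diagonal matrix $B$.** Let the first $r$ diagonal entries be $q$. Put $g_0=0$ and $g_t=\Phi(g_{t-1},g_{t-1},g_{t-1},q)$. By the hypotheses, $g_t$ is nondecreasing, and the table equals $g_{\min(i,j)}$ outside the bottom-right corner. Also $g_r\le Drq=1/(2D)$.

The corner state is $g_r<1$ when the corner entry is 0, and is at least 1 when that entry is 1. By continuity, we can choose the entry so that the state equals 1.

**A matrix $H$ supported on its last row and last column.** All other states of $H$ are zero, and every chain in $H$ has at most one cell. We choose the entries by the intermediate value theorem.

- For $j=1,\dots,r$, choose $H_{r+1,j}$ so that its state is $g_j$. The value 0 gives state $g_{j-1}$. The value 1 gives reward 1, and hence state at least 1.
- For $i=1,\dots,r$, choose $H_{i,r+1}$ so that its state is $g_i$. The value 0 gives $g_{i-1}$. Using all the remaining probability of the column gives reward 1, and hence state at least 1.
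- Choose the corner entry so that its state is 1. With the value 0, the reward is at most the sum of the rewards of the first $r$ columns and of the first $r$ rows. This sum is at most $2g_r\le1/D$, so the state is at most 1. Using all the remaining probability gives state at least 1.

**Repetition.** Let $\widehat B$ and $\widehat H$ consist of $N$ copies of $B$ and of $H$ placed along the antidiagonal. Their size is at most $n$. Each copy sees a zero boundary, so its table is as computed above. A cell outside the copies reads from a copy only through that copy's last row or last column. By induction, the two tables agree at all such cells, and so $S(\widehat B)=S(\widehat H)$.

No chain meets two copies, so $R(\widehat H)\le1$. Therefore
$$r\big(1-e^{-Nq^r}\big)\le R(\widehat B)\le S(\widehat B)=S(\widehat H)\le D .$$
For large $n$ we have $q\ge(\ln n)^{-3}$, so $q^r\ge(\ln n)^3/n$. We also have $N\ge n/\ln n$. Thus $Nq^r\to\infty$, and $D\ge(\frac13-o(1))\Lambda(n)$. □

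## C Proof of Lemma 4

**Comparison with the reward.** For $u=(u_0,\dots,u_m)$, define
$$(F_vu)_i=\begin{cases}\max(u_i,\,1+u_{\ell_i(v)-1})&\text{if }v\in V_i,\\ u_i&\text{otherwise.}\end{cases}$$
Eq. 6 reads $a_{\cdot,j}=\sum_vp_j(v)F_va_{\cdot,j-1}$. The map $F_v$ preserves nondecreasing vectors and satisfies $F_vu\ge u$, so $a$ is nondecreasing in both indices.

The exact table $L_{i,j}=\mathrm{LCS}(\mathbf y_{[:i]},\mathbf Z_{[:j]})$ satisfies $L_{\cdot,j}=F_{Z_j}L_{\cdot,j-1}$. This gives $A=R$ on one-hot inputs. Each coordinate of $F_v$ is convex and nondecreasing in $u$. By independence, Jensen's inequality and induction,
$$\mathbb EL_{\cdot,j}\ge\sum_vp_j(v)\,F_v(\mathbb EL_{\cdot,j-1})\ge a_{\cdot,j}.$$

**Monotonicity.** On matrices, Eq. 6 is the rule
$$\Psi=\sum_{l=1}^ix_l\max(u_i,\,1+u_{l-1})+\Big(1-\sum_{l=1}^ix_l\Big)u_i,\qquad u_0=0 .$$
Conditions (M1) and (M3) are immediate. For (M2), first insert the new pair with probability zero. This can only raise the last state and the states preceding the old pairs. Then raise its probability, which moves weight from the last state to a term at least as large. A zero row or column copies the preceding one, which gives blank-invariance.

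**Running time.** Fix $j$ and let $u=a_{\cdot,j-1}$. The positions that contribute to Eq. 6 at row $i$ are those $l\le i$ with $l=\ell_i(y_l)$ and $u_{l-1}>u_i-1$. As $i$ increases, position $l$ can enter this set only at $i=l$. It leaves permanently when its token recurs or when the inequality fails. Since $u$ is nondecreasing, one advancing pointer detects the latter event. Maintaining the sums of $p_j(y_l)$ and of $p_j(y_l)u_{l-1}$ over the set therefore takes $O(m)$ operations per column. □
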